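# How Many Quantiles Does a Latent Response Need? Exact Minimax Rates for a Common Slope in Binary Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sriram, Ramamoorthi and Ghosh (2012) suggested describing the latent variable of a binary regression by a grid of its conditional quantiles, in a framework that lets coefficients be shared across quantiles. We determine how much any method can gain from such a grid. Suppose that the latent quantiles are linear with a common slope at $K$ equally spaced interior levels, that the design is known and regular, and that the latent distribution functions have Hölder smoothness $s>1$ and densities bounded below on the relevant interval. We show that, uniformly in $K$, the minimax error for the slope from $n$ observations has the order

$$n^{-1/2}+(nK)^{-\frac{s}{2s+1}}+\min\Big\{K^{-s},\ n^{-\frac{s^2}{2s+1}}\big[\log(e+Kn^{1-s})\big]^{-\frac{s(s+1)}{2s+1}}\Big\}.$$

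The lower bound applies to every posterior and pseudo-posterior. The root-$n$ rate is attainable exactly when $K\gtrsim n^{1/(2s)}$. If $s<(1+\sqrt3)/2$, there is a polynomially long range of $K$, before the root-$n$ rate is reached, over which additional quantiles improve the rate only by a logarithmic factor.

*Key words:* Binary regression; Current status data; Hierarchical models; Minimax lower bound; Posterior contraction; Simultaneous quantile regression

## 1 Introduction

Quantile regression (Koenker and Bassett 1978) describes a variable $V$ through its conditional quantiles $Q(\mathbf X,\tau)$. A basic reason for fitting several levels $\tau_1<\dots<\tau_K$ together is to impose a constraint that links them, such as

$$Q(\mathbf X,\tau_k)=\alpha_k+\mathbf X^T\beta,\qquad k=1,\dots,K. \tag{1}$$

Sriram, Ramamoorthi and Ghosh (2012) handle such constraints with a product of asymmetric Laplace densities. They prove posterior consistency for linear quantiles when the response is observed, and a nonlinear version appears in Sriram et al. (2016). The 2012 paper also extends the method to hierarchical models, among them a binary regression in which only $I_{\{V\le Z\}}$ is seen. It gives no theory for this extension and leaves the choice of the grid to the user.

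In this paper, we find the best rate that any theory for the binary model under (1) could deliver. When $V$ is observed, one quantile already gives the root-$n$ rate for $\beta$, and pooling levels only changes the constant (Zou and Yuan 2008). When $V$ is latent, the rate itself depends on $K$. For a known regular design, equally spaced levels and each Hölder smoothness $s>1$, we prove a lower bound and construct an estimator that attains it up to a constant, for all $K$.

The two ends of the problem are well studied. A single quantile restriction gives the model of Manski (1985). There the root-$n$ rate is impossible (Chamberlain 1986), the maximum score estimator has rate $n^{-1/3}$ (Kim and Pollard 1990), and smoothing gives the optimal rate $n^{-s/(2s+1)}$ for integer $s\ge2$ (Horowitz 1992, 1993). Imposing (1) at every level makes the error independent of $\mathbf X$, and root-$n$ estimators then exist (Klein and Spady 1993; Groeneboom and Hendrickx 2018).

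The closest work on several levels is that of Kordas (2006) and Volgushev (2020). Volgushev shows that smoothed estimators at distinct levels are asymptotically independent. This suggests that $K$ levels should act like $K$ independent samples, giving the rate $(nK)^{-s/(2s+1)}$ until $n^{-1/2}$ is reached. We show that in our model this guess is right for all $K$ if and only if $s\ge(1+\sqrt3)/2$. We know of no earlier minimax result for a growing number of levels in this model.

Several ideas in the proofs are borrowed. Moment-matching priors and unbiased estimation of approximating polynomials come from work on nonsmooth functionals (Lepski et al. 1999; Cai and Low 2011). The comparison with an erasure experiment is the information-percolation method of Polyanskiy and Wu (2020). The pairing of fine and coarse bandwidths in a product resembles the truncations of Kerkyacharian and Picard (1996) and Robins et al. (2008). Our preliminary estimator is a rearrangement in the sense of Chernozhukov et al. (2010).

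Section 2 describes the model and the main idea, and section 3 states the results. Section 4 gives two examples and section 5 concludes. The proofs are in the appendices.

## 2 Model and Methodology

### 2.1 The Binary Regression Model

Let $(\mathbf X_i,Z_i,V_i)$, $i=1,\dots,n$, be i.i.d., with $\mathbf X_i\in\mathbb R^d$, and with $V_i$ and $Z_i$ independent given $\mathbf X_i$. We observe $(\mathbf X_i,Z_i,Y_i)$, where $Y_i=I_{\{V_i\le Z_i\}}$. If $F(\cdot|\mathbf x)$ is the conditional distribution function of $V$, then

$$P(Y=1\mid \mathbf X=\mathbf x,Z=z)=F(z|\mathbf x).$$

This is model (8) of Sriram et al. (2012) with one observation per subject and a scalar $Z$ whose coefficient is normalized to one. It is also the current status model. We fix $a\in(0,1/2)$ and impose (1) at the levels

$$\tau_k=a+k\Delta,\qquad \Delta=\frac{1-2a}{K+1}.$$

Between these levels the quantiles need not be linear in $\mathbf x$.

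### 2.2 Why Pooling Can Stall

The following account is heuristic and is not used in the proofs. A single latent quantile can be located only to within $L=n^{-s/(2s+1)}$. The rate $(nK)^{-s/(2s+1)}$ calls for a bandwidth $(nK)^{-1/(2s+1)}$ at each level, and this falls below $L$ once $K>n^{s-1}$. From then on we do not know where to put the windows.

Our lower bound exploits this. Take $h$ somewhat smaller than $L$, with $\Delta$ a multiple of $2h$, and add $\pm h^sx_1\cos\{\pi(\tau-a)/h\}$ to the quantile function. This changes the slope by $\pm h^s$ at every grid level. Raising the underlying distribution function by $h$ reverses the sign of the cosine. If it is raised locally by $hJ$, with $J$ a random integer, the oscillation reveals only the product of the sign and $(-1)^J$. A binomial $J$ has a parity that is exponentially hard to learn, so that pooling polynomially many levels helps very little.

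## 3 Theoretical Properties

### 3.1 The Lower Bound

Let $j$ be the largest integer strictly below $s$. We write $\|F\|_s$ for the sum of the supremum norms of $F,\dots,F^{(j)}$ and the $(s-j)$-Hölder seminorm of $F^{(j)}$. Assumption 1 concerns the design, assumption 2 the smoothness, and assumption 3 restates (1). No smoothness in $\mathbf x$ is required.

**Assumption 1:** The law of $(\mathbf X,Z)$ is fixed and known. We have $|\mathbf X|\le1$, and the support of $\mathbf X$ lies in no affine hyperplane. The conditional density of $Z$ given $\mathbf X$ is bounded away from zero and infinity on $[-5,5]$, uniformly in $\mathbf X$.

**Assumption 2:** For every $|\mathbf x|\le 1$, on $[-5,5]$ we have $\|F(\cdot|\mathbf x)\|_s\le M$ and $F'(\cdot|\mathbf x)\ge1/M$.

**Assumption 3:** There are $|\beta|\le1$ and $|\alpha_k|\le1$ such that $F(\alpha_k+\mathbf x^T\beta\,|\,\mathbf x)=\tau_k$ for all $|\mathbf x|\le1$ and $k\le K$.

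Let $\mathcal P_K$ be the set of laws with the given design that satisfy assumptions 2 and 3. Throughout, $s>1$ is fixed, and $M$ is fixed and larger than a constant depending on $(a,s)$. Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on $a,s,M$ and the design, but not on $n$ or $K$. Put

$$\lambda=\log(e+Kn^{1-s}),\qquad h_*=n^{-\frac{s}{2s+1}}\lambda^{-\frac{s+1}{2s+1}},$$

$$r(n,K)=n^{-1/2}+(nK)^{-\frac s{2s+1}}+\min\{K^{-1},h_*\}^s. \tag{2}$$

**Theorem 1.** *Under assumptions 1 to 3, there are $c>0$ and $n_0$ such that, for all $n\ge n_0$, all $K\ge1$ and every possibly randomized estimator $\hat\beta$,*

$$\sup_{P\in\mathcal P_K}P\big(|\hat\beta-\beta|\ge c\,r(n,K)\big)\ge\frac13 .$$

The proof is in Appendix A.

**Remark 1.** A draw from a data-dependent distribution $\Pi_n$ is a randomized estimator. Hence

$$\sup_{P\in\mathcal P_K}E_P\,\Pi_n\big\{\beta':|\beta'-\beta|\ge c\,r(n,K)\big\}\ge\frac13 .$$

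No choice of prior, pseudo-likelihood, tempering power or post-processing gives uniform contraction faster than $r(n,K)$.

### 3.2 Sharpness

**Theorem 2.** *Under assumptions 1 to 3, for all $n,K\ge1$ there is a randomized estimator $\hat\beta$, depending on $s$, $M$ and the design, such that*

$$\sup_{P\in\mathcal P_K}E_P|\hat\beta-\beta|\le C\,r(n,K).$$

The proof is in Appendix B. Let $s_0=(1+\sqrt3)/2$, the positive solution of $s^2/(2s+1)=1/2$. Comparing the terms in (2) gives the following.

**Corollary 1.** *Under assumptions 1 to 3, the minimax mean error has order $n^{-1/2}$ if and only if $K\gtrsim n^{1/(2s)}$. If $s\ge s_0$, its order is $n^{-1/2}+(nK)^{-s/(2s+1)}$. If $1<s<s_0$, its order is as follows, where $K_*=n^{s/(2s+1)}(\log n)^{(s+1)/(2s+1)}$.*

| Number of levels | Minimax rate |
|---|---|
| $1\le K\le n^{s-1}$ | $(nK)^{-s/(2s+1)}$ |
| $n^{s-1}\le K\le K_*$ | $n^{-s^2/(2s+1)}\lambda^{-s(s+1)/(2s+1)}$ |
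| $K_*\le K\le n^{1/(2s)}$ | $K^{-s}$ |
| $K\ge n^{1/(2s)}$ | $n^{-1/2}$ |

## 4 Examples

**Example 1.** Let the latent densities be Lipschitz, so that $s=2$. The rate is $(nK)^{-2/5}$ up to $K\asymp n^{1/4}$, and $n^{-1/2}$ afterwards. In the first range, multiplying the number of valid quantile restrictions improves the rate as much as multiplying the sample size.

**Example 2.** Let $s=6/5$. One level gives the rate $n^{-6/17}$, and $n^{1/5}$ levels give $n^{-36/85}$. Raising the number of levels to $n^{6/17}$ gains only a further factor $(\log n)^{-66/85}$. Polynomial improvement resumes at $K_*$, and the root-$n$ rate is reached at $K\asymp n^{5/12}$.

## 5 Conclusion

Under assumptions 1 to 3, formula (2) gives the exact value, in terms of rates, of a grid of latent quantiles with a common slope. It limits every Bayesian treatment of the binary hierarchical model and says how fine the grid must be for parametric accuracy. The estimator of theorem 2 is a theoretical device, and we do not claim that the asymmetric Laplace pseudo-posterior attains the bound. That question remains open here, as does attainability with unknown smoothness or design.

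## Appendix A Proof of Theorem 1

Both appendices use the notation

$$\ell_0=n^{-1/(2s+1)},\quad L=\ell_0^s,\quad \ell=(\lambda/n)^{1/(2s+1)},\quad A=\ell^s .$$

Thus $n\ell A^2=\lambda$ and $h_*=A/\lambda\le L$. Other symbols are local to each appendix. We take $n$ large, so that $\lambda\le\log n$ whenever $K\le\sqrt n$.

Proposition 1 gives the first two terms of (2). Lemma 1 constructs a prior for the third term, lemma 2 reduces the experiment to small independent clusters, and lemma 3 bounds the information in one cluster.

Fix a smooth distribution function $G_0$ with positive density such that $G_0(z)=1/2+z$ for $|z|\le(1-a)/2$. Put $q_k=\tau_k-1/2$. For small $h$, let $\chi_h$ be the indicator of the $2h$-neighbourhood of $\{q_1,\dots,q_K\}$, convolved with a fixed smooth probability density rescaled to have support $[-h,h]$. Then $0\le\chi_h\le1$, and $\chi_h=1$ within distance $h$ of each $q_k$. Also $\|\chi_h^{(j)}\|_\infty\lesssim h^{-j}$, and the support of $\chi_h$ has length at most $\min(1,6Kh)$.

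**Proposition 1.** *Theorem 1 holds with $n^{-1/2}+(nK)^{-s/(2s+1)}$ in place of $r(n,K)$.*

*Proof.* Let $h=\max\{n^{-1/(2s)},(nK)^{-1/(2s+1)}\}$ and $\delta=\kappa h^s$. For $\sigma=\pm1$ put

$$F_\sigma(z|\mathbf x)=G_0(z)-\sigma\delta x_1\chi_h(z).$$

For small $\kappa$ these are distribution functions satisfying assumption 2. Since $F_\sigma(q_k+\sigma\delta x_1|\mathbf x)=\tau_k$, assumption 3 holds with $\beta=(\sigma\delta,0,\dots,0)$. On the support of $\chi_h$ the success probabilities are bounded away from 0 and 1. The Kullback–Leibler divergence between the two samples is therefore at most $Cn\delta^2\min(1,Kh)\le C\kappa^2$. Pinsker's inequality gives the result for small $\kappa$. □

From now on let $1<s<2$ and $K\le\sqrt n$. We will choose a large constant $D$, and then a small constant $\kappa$ depending on $D$. Implied constants in lemmas 1 and 2 depend on neither.

Let $h$ be the largest number not exceeding $\kappa\min(h_*,1/K)$ for which $\Delta/(2h)$ is an integer. For small $\kappa$ it is at least half this bound. Put

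$$\delta=\kappa h^s,\qquad m=\lceil D\lambda\rceil,\qquad \chi=\chi_{mh}.$$

Note that $mh\le2D\kappa A$.

Choose equally spaced *nodes* $z_0<\dots<z_B$ in the linear region of $G_0$, with spacing in $[\ell,2\ell]$, such that

$$G_0(z_b)-a\in h(\mathbb Z+\tfrac12),\qquad \operatorname{supp}\chi\subset[z_1,z_{B-1}].$$

We call $[z_b,z_{b+1}]$ *cell* $b$. Let $\varphi_1,\dots,\varphi_{B-1}$ be smooth functions with values in $[0,1]$, such that $\varphi_b$ is supported on $[z_{b-1},z_{b+1}]$, $\|\varphi_b^{(j)}\|_\infty\lesssim\ell^{-j}$, and $\sum_b\varphi_b=1$ on $[z_1,z_{B-1}]$.

Draw independently a uniform sign $\sigma$ and $J_1,\dots,J_{B-1}\sim\text{Binomial}(m,1/2)$. Define

$$G=G_0+h\sum_bJ_b\varphi_b,\qquad T_{\mathbf x}(z)=z+\sigma\delta x_1\chi(z)\cos\frac{\pi\{G(z)-a\}}h,\qquad F(\cdot|\mathbf x)=G\circ T_{\mathbf x}^{-1}. \tag{3}$$

**Lemma 1.** *For small $\kappa$, every realization of (3) belongs to $\mathcal P_K$, with $\beta=(\sigma\delta,0,\dots,0)$. The function $g_{\mathbf x}=F(\cdot|\mathbf x)-G$ is $O(\delta)$ and vanishes outside $\operatorname{supp}\chi$. On cell $b$, $1\le b\le B-2$, it depends on $(\sigma,J)$ only through*

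$$W_b=\big(J_{b+1}-J_b,\ \sigma(-1)^{J_b}\big).$$

*Proof.* We have $\|G-G_0\|_s\lesssim mh/\ell^s\lesssim D\kappa$, which is small. Also $|G''|\lesssim1/h$ on $\operatorname{supp}\chi$. Hence $\|T_{\mathbf x}'-1\|_\infty\lesssim\delta/h$ and $\|T_{\mathbf x}''\|_\infty\lesssim\delta/h^2$. By interpolation, $\|T_{\mathbf x}-\mathrm{id}\|_s\lesssim\delta/h^s=\kappa$. So $T_{\mathbf x}$ is an increasing bijection, and assumption 2 follows from $F'(\cdot|\mathbf x)=(G'/T_{\mathbf x}')\circ T_{\mathbf x}^{-1}$.

Let $\alpha_k=G^{-1}(\tau_k)$. Then $|\alpha_k-q_k|\le mh$, so $\chi(\alpha_k)=1$. The cosine at $\alpha_k$ is $\cos(\pi k\Delta/h)=1$. Thus $T_{\mathbf x}(\alpha_k)=\alpha_k+\sigma\delta x_1$, which gives assumption 3.

The cosine vanishes at every node, so $T_{\mathbf x}$ maps each cell onto itself. On cell $b$,

$$G=G_0+hJ_b+h(J_{b+1}-J_b)\varphi_{b+1}.$$

The constant $hJ_b$ multiplies the cosine by $(-1)^{J_b}$, so $T_{\mathbf x}$ is determined on this cell by $W_b$. The same constant cancels in $g_{\mathbf x}=G\circ T_{\mathbf x}^{-1}-G$. Finally, $T_{\mathbf x}$ moves points by at most $\delta$ and fixes those outside $\operatorname{supp}\chi$. □

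We now pass to a more informative experiment. Let the sample size be Poisson with mean $2n$. Give each observation an independent, uniformly distributed, observed label in $\{0,1,2\}$, and let its success probability be, respectively,

$$G_0+3h\sum_{b\text{ even}}J_b\varphi_b,\qquad G_0+3h\sum_{b\text{ odd}}J_b\varphi_b,\qquad G_0+3g_{\mathbf x}.$$

These lie in $[a/4,1-a/4]$ on $[z_0,z_B]$ and equal $G_0$ elsewhere. Their average is $F(\cdot|\mathbf x)$, so discarding the labels recovers the model.

Let $U_b$ consist of the observations with $Z\in[z_{b-1},z_{b+1}]$ whose label is the parity of $b$. Let $O_b$, $1\le b\le B-2$, consist of those in cell $b$ with label 2. Given $(\sigma,J)$ these are independent Poisson processes. The law of $U_b$ depends only on $J_b$, and that of $O_b$ only on $W_b$. The remaining observations carry no information.

Write $\mathcal I$ for mutual information. We use inequality (2) of Ordentlich and Polyanskiy (2022): if $\sigma\to W\to O$ is a Markov chain and $W$ is discrete, then

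$$\mathcal I(\sigma;O)\le\mathcal I(\sigma;W)\,\sup_{w,w'}H^2(P_{O|W=w},P_{O|W=w'}), \tag{4}$$

where $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

**Lemma 2.** *There are numbers $\eta_b\ge0$ and $c_1=c_1(s)>0$, with $\max_b\eta_b\le n^{-c_1}$ and $\sum_b\eta_b\lesssim me^\lambda$, such that the following holds. Declare cell $b$ open with probability $\eta_b$, independently of everything else. Let $\tilde O_b=W_b$ if it is open, and let $\tilde O_b$ be blank otherwise. Then $\mathcal I(\sigma;U,O)\le\mathcal I(\sigma;U,\tilde O)$.*

*Proof.* Poisson processes with intensities $\mu,\mu'$ satisfy $H^2\le\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. By lemma 1, the supremum in (4) for the channel $W_b\to O_b$ is at most

$$\eta_b=Cn\delta^2\,\mathrm{Leb}(\operatorname{supp}\chi\cap[z_b,z_{b+1}]).$$

The two bounds follow from

$$\eta_b\lesssim n\ell A^{2s}=\lambda A^{2s-2},\qquad \sum_b\eta_b\lesssim nKmh^{2s+1}\le mKn^{1-s}\le me^\lambda .$$

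Replace $O_b$ by $\tilde O_b$ one cell at a time. At each step let $R$ denote all the other current data. Given $R$, the chain $\sigma\to W_b\to O_b$ is Markov with the same channel. By (4),

$$\mathcal I(\sigma;O_b|R)\le\eta_b\,\mathcal I(\sigma;W_b|R)=\mathcal I(\sigma;\tilde O_b|R).$$

Adding $\mathcal I(\sigma;R)$ shows that the replacement does not decrease the information. □

A *cluster* is a maximal run of nodes among $z_1,\dots,z_{B-1}$ joined by open cells. Relabel the nodes of a cluster as $1,\dots,k$. If $k\ge2$, its data are equivalent to $U_1,\dots,U_k$, the differences $u_i=J_i-J_1$, and $\sigma(-1)^{J_1}$.

**Lemma 3.** *Fix $k_0\ge2$. There is $c_0>0$, depending only on $k_0$, such that if $D\kappa^2$ is small enough, the mutual information between $\sigma$ and the data of a given cluster with $2\le k\le k_0$ nodes is at most $2(2m+1)^{k_0}e^{-c_0m}$.*

*Proof.* Let $E_0$ refer to independent $U_i$ generated with every $J_i$ replaced by $m/2$. Let $\Lambda_i(j)$ be the likelihood ratio of $U_i$ under $J_i=j$. The intensity is affine in $j$, so

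$$E_0\Lambda_i(j)\Lambda_i(j')=\exp\{v_i(j-m/2)(j'-m/2)\},\qquad 0\le v_i\lesssim n\ell h^2\le\kappa^2/\lambda .$$

In particular $v_im\lesssim D\kappa^2$. Put $\psi_i(j)=P(J_i=j)\Lambda_i(j)$, extended by zero to $\mathbb Z$, and $\hat\psi_i(\omega)=\sum_j\psi_i(j)e^{\mathrm i\omega j}$. Then $E_0|\hat\psi_i(\omega)|\le1$. The characteristic function of $J_i-m/2$ is $\Gamma(\omega)=\cos^m(\omega/2)$, and expanding the exponential gives

$$E_0|\hat\psi_i(\omega)|^2=\sum_{p\ge0}\frac{v_i^p}{p!}\,|\Gamma^{(p)}(\omega)|^2 .$$

Suppose that $\pi/k_0\le|\omega|\le\pi$. There are $\varrho>0$ and $\theta<1$, depending only on $k_0$, such that $|\Gamma|\le\theta^m$ on the complex disc of radius $\varrho$ about $\omega$. For $p\le m$, Cauchy's estimate bounds the $p$th term by $(v_im/\varrho^2)^p\theta^{2m}$. For $p>m$, the bound $|\Gamma^{(p)}(\omega)|\le m^p$ shows that it is at most $(ev_im)^p$. For small $D\kappa^2$ the sum is thus at most $2\theta^{2m}+2^{-m}$. Therefore

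$$E_0|\hat\psi_i(\omega)|\le2e^{-c_0m}\qquad(\pi/k_0\le|\omega|\le\pi). \tag{5}$$

The total variation distance between the laws of the cluster data under $\sigma=1$ and $\sigma=-1$ equals

$$\sum_{u_2,\dots,u_k}E_0\Big|\sum_j(-1)^j\prod_{i=1}^k\psi_i(j+u_i)\Big|,\qquad u_1=0 .$$

By Fourier inversion, the sum over $j$ is the average of $\prod_ie^{-\mathrm i\omega_iu_i}\hat\psi_i(\omega_i)$ over those $\omega\in[-\pi,\pi]^k$ with $\sum_i\omega_i\equiv\pi\pmod{2\pi}$. Each such $\omega$ has a coordinate with $|\omega_i|\ge\pi/k$. By independence and (5), each expectation is at most $2e^{-c_0m}$. There are at most $(2m+1)^{k-1}$ vectors $u$. Finally, the information about a uniform sign is at most the total variation distance between the two conditional laws. □

**Proposition 2.** *If $1<s<2$ and $K\le\sqrt n$, theorem 1 holds with $\min(K^{-1},h_*)^s$ in place of $r(n,K)$.*

*Proof.* Fix $k_0\ge\max(2,2/c_1)$. The set of open cells is independent of $\sigma$. Given this set and $\sigma$, different clusters have independent data. So $\mathcal I(\sigma;U,\tilde O)$ is at most the expected sum of the informations in the clusters.

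Single nodes contribute nothing. The expected number of other clusters is at most $\sum_b\eta_b$. The expected number with more than $k_0$ nodes is at most $Bn^{-c_1k_0}\le1/n$, and each of these contributes at most $\log2$. Lemmas 2 and 3 give

$$\mathcal I(\sigma;U,O)\le n^{-1}+C(2m+1)^{k_0+1}e^{\lambda-c_0m}.$$

Since $m\ge D\lambda\ge D$, this is below $1/100$ for large $D$ and $n$. Fix such a $D$, and then $\kappa$ small enough for lemmas 1 and 3.

By Pinsker's inequality, the laws of the data under $\sigma=\pm1$ are within $\sqrt{2/100}<0.15$ in total variation. Every guess of $\sigma$ therefore errs with probability above $0.42$. With probability tending to one, the Poisson sample contains $n$ observations, to which we may apply $\hat\beta$. If $|\hat\beta-\beta|<\delta$, the sign of its first coordinate is $\sigma$. Hence the prior average of $P(|\hat\beta-\beta|\ge\delta)$ exceeds $1/3$ for large $n$. Also $\delta\asymp\min(K^{-1},h_*)^s$. □

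*Proof (of theorem 1).* If $s\ge2$ or $K>\sqrt n$, the third term of (2) is at most $n^{-1/2}$, and proposition 1 suffices. Otherwise use whichever of propositions 1 and 2 gives the larger bound. □

## Appendix B Proof of Theorem 2

We first solve a problem without covariates. Let $\mathcal F$ be the set of $F:[-4,4]\to[0,1]$ with $\|F\|_s\le M$ and $f=F'\ge1/M$, such that each $q_k=F^{-1}(\tau_k)$ exists and lies in $[-3,3]$. A *sample of intensity $n$* is a Poisson process $\{Z_i\}$ of intensity $n$ on $[-4,4]$, with independent marks $Y_i\sim\text{Bernoulli}(F(Z_i))$. Random thinning splits it into independent subsamples, and using a fixed number of these changes only constants.

The aim is to estimate a weighted average of the $q_k$. Lemma 4 gives preliminary locations and lemma 5 corrects their bias. Lemmas 6 to 8 treat three ranges of $K$.

Fix a smooth kernel $\mathcal K$ supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put

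$$\hat F_b(t)=\frac1{nb}\sum_iY_i\,\mathcal K\Big(\frac{Z_i-t}b\Big),\qquad F_b=E\hat F_b .$$

For $|t|\le7/2$ and $b\le1/2$, Taylor's formula gives $|F_b-F|\lesssim b^s$ and $|F_b'-f|\lesssim b^{s-1}$. Both $\hat F_b(t)$ and $b\hat F_b'(t)$ have variance $O(1/(nb))$. By Bernstein's inequality, their centered $L^p$ norms are $O(\sqrt{p/(nb)}+p/(nb))$, uniformly in $p\ge2$. For random variables, $\|\cdot\|_p$ denotes the $L^p$ norm.

Let $\tilde f(t)$ be $\hat F_{\ell_0}'(t)$ clipped to $[1/M,M]$. Then

$$\|\tilde f(t)-f(t)\|_4\lesssim\rho:=\ell_0^{s-1}.$$

We write $\operatorname{av}_k$ for the average over $k\le K$, and $\bar E=E\operatorname{av}_k$. Call $(t_k)$ *separated* if $t_{k+1}-t_k\ge\Delta/M$ for all $k$. The vector $(q_k)$ is separated.

Suppose that $(t_k)$ is separated and that $U_k$ is a centered function of the observations within $2b$ of $t_k$. Each $U_k$ is independent of all but $O(1+Kb)$ of the others, so

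$$E(\operatorname{av}_kU_k)^2\lesssim(K^{-1}+b)\,\bar EU_k^2 . \tag{6}$$

**Lemma 4.** *Let $1\le\mu\le\log n$. There is a separated estimate $(t_k)\in[-3,3]^K$ with*

$$\big(\bar E|t_k-q_k|^{2\mu}\big)^{1/(2\mu)}\lesssim(\mu/n)^{s/(2s+1)},$$

*uniformly in $\mu$.*

*Proof.* Let $p=2\mu$ and $b=(\mu/n)^{1/(2s+1)}$, so that $\|\hat F_b(t)-F(t)\|_{2p}\lesssim b^s$. Put $\tilde t_k=-3+\int_{-3}^3I_{\{\hat F_b(t)<\tau_k\}}dt$. By the inequalities of Minkowski and Markov,

$$\|\tilde t_k-q_k\|_p\le\int_{-3}^3P\Big(|\hat F_b(t)-F(t)|\ge\frac{|t-q_k|}M\Big)^{1/p}dt\le\int\min\Big\{1,\frac{Cb^{2s}}{(t-q_k)^2}\Big\}dt\lesssim b^s.$$

Let $(t_k)$ be the separated vector in $[-3,3]^K$ nearest to $(\tilde t_k)$ in the $p$-norm. Since $(q_k)$ is a candidate, this at most doubles the error in that norm. □

**Lemma 5.** *Let $b=2^{-J}\ell_0$ for an integer $J\ge0$, and put $\nu^2=(nbK)^{-1}+n^{-1}$. There are statistics $H_k(t)$, $|t|\le7/2$, and a decomposition $H_k(t)-q_k=B_k(t)+N_k(t)$ with the following properties.*

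*(a)* $\ \|B_k(t)\|_2\lesssim|t-q_k|^{\min(s,2)}+(|t-q_k|+L)(b^{s-1}+\rho^2)+b^s$.

*(b) For nonrandom separated $(t_k)$ and real numbers $w_k$,*

$$E\{\operatorname{av}_kw_kN_k(t_k)\}^2\lesssim\nu^2\operatorname{av}_kw_k^2\Big(1+\frac{|t_k-q_k|+L}b\Big)^2 .$$

*Proof.* Use three independent subsamples, and compute $\tilde f=\tilde f(t)$ from the first. Put $\xi=F(t)-\tau_k$ and $\zeta=f(t)-\tilde f$. Taylor's formula and the identity $1/f=1/\tilde f-\zeta/\tilde f^2+\zeta^2/(f\tilde f^2)$ give

$$q_k=t-\frac\xi{\tilde f}+\frac{\xi\zeta}{\tilde f^2}+O\big(|t-q_k|^{\min(s,2)}+|\xi|\zeta^2\big). \tag{7}$$

Let $b_j=2^{-j}\ell_0$. From the second subsample compute $\hat\xi_j=\hat F_{b_j}(t)-\tau_k$. From the third compute $\hat\zeta_0=\hat F_{b_0}'(t)-\tilde f$ and $\hat\zeta_j=\hat F_{b_j}'(t)-\hat F_{b_{j-1}}'(t)$ for $j\ge1$. Define

$$H_k(t)=t-\frac{\hat\xi_J}{\tilde f}+\frac1{\tilde f^2}\sum_{j=0}^J\hat\xi_{J-j}\hat\zeta_j .$$

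Let $\xi_j$, $\zeta_j$ and $q_k+B_k(t)$ be the means of $\hat\xi_j$, $\hat\zeta_j$ and $H_k(t)$ given the first subsample. We have

$$|\xi_j-\xi|\lesssim b_j^s,\qquad \|\zeta_j\|_2\lesssim b_j^{s-1},\qquad \Big|\sum_{j=0}^J\zeta_j-\zeta\Big|\lesssim b^{s-1}.$$

Since $b_jb_{J-j}=b\ell_0$, it follows that

$$\Big\|\sum_j\xi_{J-j}\zeta_j-\xi\zeta\Big\|_2\lesssim|\xi|b^{s-1}+(b\ell_0)^{s-1}\sum_jb_{J-j}\lesssim(|\xi|+L)b^{s-1}.$$

Together with (7) and $|\xi|\lesssim|t-q_k|$, this proves (a).

For (b), write

$$N_k(t)=-\frac{\hat\xi_J-\xi_J}{\tilde f}+\sum_j\frac{(\hat\xi_{J-j}-\xi_{J-j})\zeta_j}{\tilde f^2}+\sum_j\frac{\hat\xi_{J-j}(\hat\zeta_j-\zeta_j)}{\tilde f^2}.$$

Apply (6) to the weighted average of each term, conditioning on the two subsamples not used in its centered factor. Note that $(K^{-1}+b_j)/(nb_j)\le\nu^2$ for $j\le J$.

We always have $|\zeta_j|\lesssim2^{-j(s-1)}$. So the first term and the first sum together contribute $O(\nu(\operatorname{av}_kw_k^2)^{1/2})$ in $L^2$.

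For the last sum, $\|\hat\xi_{J-j}\|_2\lesssim(|t-q_k|+L)2^{(J-j)/2}$, and $\hat\zeta_j$ has conditional variance $O(1/(nb_j^3))$. Its $j$th term therefore contributes at most

$$C\,\frac{\nu\,2^{(J-j)/2}}{b_j}\big\{\operatorname{av}_kw_k^2(|t_k-q_k|+L)^2\big\}^{1/2}.$$

Since $b_j=2^{J-j}b$, the sum over $j$ is geometric, and (b) follows. □

In lemmas 6 to 8, $n$ is large and "error" means mean absolute error, uniformly over $\mathcal F$.

**Lemma 6.** *The average $\operatorname{av}_kq_k$ can be estimated with error $O(n^{-1/2}+(nK)^{-s/(2s+1)}+L^s)$.*

*Proof.* Take $(t_k)$ from lemma 4 with $\mu=1$. On an independent subsample, take $H_k$ from lemma 5 with $b\asymp\max\{(nK)^{-1/(2s+1)},L\}$. The error of $\operatorname{av}_kH_k(t_k)$ is

$$O\big(L^{\min(s,2)}+L\rho^2+b^s+\nu\big).$$

Here $L\rho^2=\ell_0^{3s-2}\le L^{\min(s,2)}$ and $L^2\le n^{-1/2}$. Also $\nu\lesssim(nK)^{-s/(2s+1)}+n^{-1/2}$. □

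**Lemma 7.** *Let $s\le2$ and $K\ge2$. There are weights $c_k\ge0$, summing to one and not depending on $F$, such that $\sum_kc_kq_k$ can be estimated with error $O(n^{-1/2}+K^{-s})$.*

*Proof.* Fix a smooth probability density $w$ supported in the middle third of $[a,1-a]$, and hence in $[\tau_1,\tau_K]$. Let $W$ be its distribution function. Linear interpolation of $F^{-1}$ at the grid has error $O(K^{-s})$. Integrating the interpolant against $w$ defines weights $c_k$ with

$$\sum_kc_kq_k+O(K^{-s})=\int wF^{-1}=3-\int_{-3}^3W(F(t))\,dt .$$

Compute $\tilde F=\hat F_{\ell_0}$ from one half of the sample. With the other half, estimate the last integral by

$$\int_{-3}^3W(\tilde F)+\frac2n\sum_{|Z_i|\le3}w(\tilde F(Z_i))\{Y_i-\tilde F(Z_i)\}.$$

The summands are bounded, so the conditional variance is $O(1/n)$. The conditional bias is $O(\int_{-3}^3(\tilde F-F)^2)$, which has mean $O(L^2)=O(n^{-1/2})$. □

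The next lemma gains the logarithmic factor. It averages $H_k$ over shifted locations, with signed weights whose means concentrate within $O(h_*)$ of $q_k$.

**Lemma 8.** *Let $s<s_0$. There is a constant $\lambda_0$ such that, if $\lambda\ge\lambda_0$ and $K\le\sqrt n$, then $\operatorname{av}_kq_k$ can be estimated with error $O(h_*^s)$.*

*Proof.* Put $m=\lfloor\gamma\lambda\rfloor$ and $h=A/m$. The small constant $\gamma\le1/2$ is chosen at the end, and $\lambda_0=1/\gamma$. Until then, no constant depends on $\gamma$.

Take $(t_k)$ from lemma 4 with $\mu=\lambda$, and put $y_k=1+|t_k-q_k|/A$. Then

$$\bar Ey_k^p\le C_2^p\qquad(1\le p\le2\lambda). \tag{8}$$

We only use (8) with $p\le Cm$, which is permitted when $\gamma$ is small. Compute $\tilde f_k=\tilde f(t_k)$ from a second subsample.

*Step 1: ideal weights.* Choose $I$ with $m\le2^I<2m$, and let

$$u_k=\{F_{2^{-I}\ell}(t_k)-\tau_k\}/\tilde f_k .$$

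Then $|u_k|\lesssim y_kmh$. By Taylor's formula,

$$|t_k-u_k-q_k|\lesssim h+|t_k-q_k|^s+|t_k-q_k|\,|\tilde f_k-f(t_k)| .$$

Both $mA^{s-1}$ and $m\rho$ are bounded, so $\bar E(t_k-u_k-q_k)^2\lesssim h^2$.

Let $\phi(x)$ be the probability density proportional to $\{\sin(x/4)/x\}^4$. It has the form $\phi(x)=\int_{-1}^1\check\phi(\omega)e^{\mathrm i\omega x}d\omega$ with $\check\phi$ bounded. Poisson summation gives $\sum_{j\in\mathbb Z}\phi(x-j)=1$. Also $\sum_j(x-j)^2\phi(x-j)\lesssim1$. Define

$$w_{kj}=\phi(u_k/h-j)\quad(0<|j|\le m^2),\qquad w_{k0}=1-\sum_{0<|j|\le m^2}w_{kj}\ge0 .$$

By Markov's inequality, the mass moved from $|j|>m^2$ to $j=0$ is $O(y_k^2/m^2)$. Hence $\sum_jw_{kj}(u_k-jh)^2\lesssim y_k^4h^2$, and

$$\bar E\sum_jw_{kj}(t_k-jh-q_k)^2\lesssim h^2 . \tag{9}$$

*Step 2: estimating the weights.* Apart from $\bar E$, expectations and norms in this step are conditional on the first two subsamples. Write $u_k=\sum_{i=0}^Iu_{ki}$, where

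$$u_{k0}=\frac{F_\ell(t_k)-\tau_k}{\tilde f_k},\qquad u_{ki}=\frac{F_{2^{-i}\ell}(t_k)-F_{2^{1-i}\ell}(t_k)}{\tilde f_k}\quad(i\ge1).$$

Then $|u_{k0}|/h\le C_1y_km$, and $|u_{ki}|/h\le C_1m2^{-i}$ for $i\ge1$. Fix a constant $D\ge\max(2,e^2C_1C_2)$ and put $D_i=\lceil Dm2^{-i/2}\rceil$. We have $D_i\ge\sqrt m$ and $\sum_{i\le I}(1+i)D_i\lesssim m$.

For $|\omega|\le1$, replace each factor of $e^{\mathrm i\omega u_k/h}=\prod_ie^{\mathrm i\omega u_{ki}/h}$ by the first $D_i$ terms of its Taylor series. The error in factor $i$ is at most $\{e|u_{ki}|/(hD_i)\}^{D_i}$, which is at most $e^{-\sqrt m}$ for $i\ge1$. The error in the product is therefore $O(\epsilon_k)$, where

$$\epsilon_k=(eC_1y_k/D)^{D_0}+me^{-\sqrt m}.$$

By (8), $\bar Ey_k^2\epsilon_k\lesssim me^{-\sqrt m}$.

Split a third subsample so that each $i$ receives $D_i$ independent pieces, each of intensity $\asymp n2^{-i}/D_i$. Each piece gives an unbiased kernel estimate of $u_{ki}$, with variance

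$$O\big(D_i4^i/(n\ell)\big)=O(4^iA^2D_i/\lambda)=O(4^iA^2).$$

After division by $h$, this estimate has $L^2$ norm at most $Cy_km2^i\le Cy_k4^iD_i$. Estimate the $p$th power of $u_{ki}/h$ by a product over $p$ different pieces. The resulting unbiased estimate of the $i$th Taylor polynomial has norm at most

$$\sum_{p<D_i}\frac{(Cy_k4^iD_i)^p}{p!}\le(eCy_k4^i)^{D_i}.$$

These estimates are independent across $i$, so their product has norm at most $(ey_k)^{Cm}$.

Multiply this product by $\check\phi(\omega)e^{-\mathrm i\omega j}$, integrate over $\omega$ and take the real part. This defines $\hat w_{kj}$ for $0<|j|\le m^2$. Choose $\hat w_{k0}$ so that $\sum_j\hat w_{kj}=1$. Writing $\bar w_{kj}$ for the conditional mean of $\hat w_{kj}$, we obtain

$$\sum_j|\bar w_{kj}-w_{kj}|\lesssim m^2\epsilon_k,\qquad\|\hat w_{kj}\|_2\le(ey_k)^{Cm}. \tag{10}$$

Moreover, $\hat w_{kj}$ uses the third subsample only within distance $\ell$ of $t_k$.

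*Step 3: the estimator.* On a fourth subsample, apply lemma 5 with $b\asymp hm^{-1/(s-1)}$. Then $Lb^{s-1}\lesssim h^s$. Also $b\gtrsim L\lambda^{-C}$, and so $\rho^2=(\ell_0^2)^{s-1}\lesssim b^{s-1}$ because $s<2$. Lemma 5(a) becomes

$$\|B_k(t)\|_2\lesssim|t-q_k|^s+h^s. \tag{11}$$

For each $|j|\le m^2$, the points $t_k-jh$ are separated and lie in $[-7/2,7/2]$. They satisfy $|t_k-jh-q_k|\lesssim m^2y_kh$. Our estimator is

$$\hat S=\operatorname{av}_k\sum_j\hat w_{kj}H_k(t_k-jh).$$

Write $B_{kj}$ and $N_{kj}$ for the values of $B_k$ and $N_k$ at $t_k-jh$. Then

$$\hat S-\operatorname{av}_kq_k=\operatorname{av}_k\sum_j\big\{w_{kj}B_{kj}+(\bar w_{kj}-w_{kj})B_{kj}+(\hat w_{kj}-\bar w_{kj})B_{kj}+\hat w_{kj}N_{kj}\big\}.$$

We bound the mean absolute values of the four parts.

- The first is $O(h^s)$, by (9), (11) and Jensen's inequality.
- The second is $O(m^6h^s\bar Ey_k^2\epsilon_k)=O(m^7e^{-\sqrt m}h^s)=O(h^s)$, by (10) and (11).
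- For the third, apply (6) for each $j$, conditionally on all but the third subsample. With (8), (10) and (11), this gives $e^{Cm}(K^{-1}+\ell)^{1/2}h^s$.
- For the fourth, apply lemma 5(b) for each $j$, conditionally on the first three subsamples. With (8) and (10), this gives $e^{Cm}\nu$.

Since $2\le\lambda\le\log n$, we have $K\ge Kn^{1-s}\ge e^\lambda/2$ and $\ell\lesssim e^{-c\lambda}$. Further,

$$(nLK)^{-1/2}=L^s(Kn^{1-s})^{-1/2}\lesssim L^se^{-\lambda/2},\qquad n^{-1/2}\le L^se^{-c\lambda}.$$

The last inequality uses $s<s_0$. As $L\le\lambda h$ and $b\gtrsim L\lambda^{-C}$, the third and fourth parts are $O(\lambda^Ce^{Cm-c\lambda}h^s)$. This is $O(h^s)$ once $\gamma$ is small enough. With $\gamma$ fixed, $h\asymp h_*$. □

**Proposition 3.** *For every real $n>0$ and every $K$, there are weights $c_k\ge0$, summing to one and not depending on $F$, such that $\sum_kc_kq_k$ can be estimated from a sample of intensity $n$ with mean absolute error $O(r(n,K))$, uniformly over $\mathcal F$.*

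*Proof.* For bounded $n$, use the estimate zero. Let $n$ be large. If $s\ge s_0$, then $L^s\le n^{-1/2}$. If $s<s_0$ and $\lambda<\lambda_0$, then $L^s\lesssim(nK)^{-s/(2s+1)}$. In both cases lemma 6 suffices. In the remaining case, use lemma 7 if $K\ge\min(\sqrt n,1/h_*)$, and lemma 8 otherwise. □

*Proof (of theorem 2).* Choose affinely independent points $\mathbf x_0,\dots,\mathbf x_d$ in the support of $\mathbf X$. Let $\Xi$ be the matrix with rows $(\mathbf x_j-\mathbf x_0)^T$, $j\ge1$. Let $E_j$ be the ball of a small fixed radius $\eta$ about $\mathbf x_j$.

Suppose that we have a trial value $|\beta'|\le1$ and a fresh Poisson sample of mean size $n'$. For each $j$, keep the observations with $\mathbf X\in E_j$ and $Z'=Z-\mathbf X^T\beta'\in[-4,4]$. By assumption 1, we can thin them so that $(\mathbf X,Z')$ has intensity $cn'P(d\mathbf x\,|\,\mathbf X\in E_j)\,dz'$, with one constant $c$ for all $j$ and $\beta'$. The pairs $(Z',Y)$ then form a sample of intensity $cn'$ from

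$$F_{(j)}(t)=E\{F(t+\mathbf X^T\beta'\,|\,\mathbf X)\mid\mathbf X\in E_j\}.$$

The bounds of assumption 2 are preserved by averaging. By assumption 3, $F(t+\mathbf x^T\beta'|\mathbf x)-\tau_k$ has the sign of $t-\alpha_k-\mathbf x^T(\beta-\beta')$. Hence $F_{(j)}\in\mathcal F$, and

$$\big|F_{(j)}^{-1}(\tau_k)-\alpha_k-\mathbf x_j^T(\beta-\beta')\big|\le\eta|\beta-\beta'| .$$

Let $\hat S_j$ be the estimate from proposition 3. The weights are the same for all $j$, so the $\alpha_k$ cancel in the quantity estimated by $\hat S_j-\hat S_0$. Let $\beta''$ be the projection of $\beta'+\Xi^{-1}(\hat S_j-\hat S_0)_{j=1}^d$ onto the unit ball. For small enough $\eta$,

$$E|\beta''-\beta|\le2^{-s}|\beta'-\beta|+C\,r(cn',K).$$

Start from zero and perform $n$ such updates, on independent Poisson samples of mean sizes $2^{-n-1}n,\dots,n/8,n/4$. Their total size exceeds $n$ with probability at most $e^{-cn}$, and in that event we report zero.

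Since $\lambda$ decreases in $n$, formula (2) gives $r(n/t,K)\le t^{s/2}r(n,K)$ for $t\ge1$. The final mean error is therefore at most

$$C\Big\{e^{-cn}+2^{-sn}+r(n,K)\sum_{i\ge0}2^{-si}2^{si/2}\Big\}\lesssim r(n,K).\qquad\square$$
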